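# Improving an Allocation in Non-Concave Network Utility Maximization Is ∃ℝ-Complete: Limits of Moment Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how exactly one can solve the non-concave traffic allocation problem of Wang, Ashour, Lagoa, Aybat, Che and Duan, in which each utility is a polynomial of degree $\ell$ in the $\ell$-th root of the rate. For $\ell=1$ the problem is a linear program. We show that, for every fixed $\ell\ge2$, deciding whether a given allocation can be improved is complete for the existential theory of the reals. This remains true when every source has the utility used in their simulations. We then construct networks with $n$ sources and $\ell=4$ on which their moment hierarchy is eventually exact, but misplaces a rate by a constant at every even level from 8 to $2^{2^{\Omega(n)}}$. A matching upper bound holds for single-path networks with data of polynomial bit length, under a consistency condition on the utilities. Finally, for every $\ell\ge2$ we give one network on which no semidefinite relaxation of any size, with constraints independent of the utilities, is exact for all utilities. The examples use prescribed routes and narrow rate windows. They limit exact optimization and the location of optimal rates, rather than approximation of the optimal value.

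## 1. INTRODUCTION

Network utility maximization (NUM) describes bandwidth sharing as the maximization of a sum of user utilities under linear capacity constraints [1]. Concave utilities give a convex program. Streaming applications are better described by step-like utilities, and for these the program is not convex.

Two methods aim at its global optimum. Fazel and Chiang [2] use sums of squares, and report that relaxations of very low order suffice in their experiments. Wang et al. [3] consider connectionless networks whose utilities are polynomials in $r^{1/\ell}$; see also [4]. They propose a hierarchy of moment problems whose solutions are to approach the optimal allocation as the level grows. They also solve its convex level by a distributed algorithm. It is natural to ask which level locates the optimum, and whether a larger convex moment problem could be exact.

Maximizing a sum of sigmoidal functions under linear constraints is NP-hard [5], and references [6, 7] bound the loss caused by convexification. NP-hardness is the strongest complexity lower bound that we know of for NUM. It is the correct one for quadratic utilities, since quadratic programming is in NP [8]. It leaves open whether a suboptimal allocation always has a short proof of suboptimality, and whether an exact semidefinite formulation of very large size exists.

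This paper addresses these questions with one construction. We show that any quartic form with integer coefficients is, up to scale, the leading Taylor term of the total utility of a network. The utilities come from a fixed list, the routing matrix has entries 0 and 1, and the Taylor remainder is negative. Three results follow.

- Testing whether an allocation can be improved is $\exists\mathbb R$-complete for each $\ell\ge2$. Locating one optimal rate to constant accuracy is $\exists\mathbb R$-hard (Theorem 1).
- For $\ell=4$, the worst-case level at which the hierarchy of [3] locates the optimum is $2^{2^{\Theta(n)}}$. The worst case is over consistent single-path instances with $n$ sources and data of polynomial bit length (Theorem 2).
- For each $\ell\ge2$, some network has no exact semidefinite relaxation whose constraints are independent of the utilities (Theorem 3).

Several ideas come from earlier work. Murty and Kabadi [9] use quartic forms to show that testing local optimality is NP-hard. Miltzow and Schmiermann [10] obtain $\exists\mathbb R$-hardness from Taylor expansions of curved constraints, which they impose separately. In NUM all constraints are linear, and all remainders accumulate in one sum. Irrational and very long solutions in polynomial optimization are studied in [11]. The distinction between being nearly optimal and being near an optimum follows Etessami and Yannakakis [12]. The obstruction behind Theorem 3 is due to Scheiderer [13], and we use it in the manner of Fawzi [14]; reference [15] proves a related result for copositive matrices. Our contribution is to realize these phenomena in networks with separable utilities.

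## 2. NOTATION

Throughout, $\|\cdot\|$ is the maximum norm and $x^+=\max\{x,0\}$. The *weight* $W$ of a form with integer coefficients is its number of variables plus the sum of the absolute values of its coefficients. The letters $c$ and $C$ denote positive constants that depend only on the fixed family of utilities, or only on $\ell$. Their values may change from line to line.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It lies between NP and PSPACE, and it is not known to equal NP [16].

**Table 1. LIST OF NOTATION**

| Notation | Description |
|---|---|
| $\mathcal S$, $n$ | The set of sources and its size |
| $r_s$, $[\xi_s,\zeta_s]$ | The rate of source $s$ and its window |
| $\mathcal I_l$, $c_l$ | The flows on link $l$ and its capacity |
| $\ell$, $\alpha$ | The order of the utilities and the level of the hierarchy |
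| $\mathbf a$, $F$ | A base allocation and the gain in utility over it |

## 3. PROBLEM FORMULATION

A utility of order $\ell$ has the form
$$U_s(r)=p_s(r^{1/\ell}),\qquad p_s(y)=\sum_{j=0}^{\ell}p_{s,j}y^j .\tag{1}$$
In the model of [3], each node splits each flow among prescribed next hops. We only need one next hop per flow. The problem is then
$$\text{maximize }\sum_{s\in\mathcal S}U_s(r_s)\quad\text{subject to}\quad\sum_{s\in\mathcal I_l}r_s\le c_l\ \text{ for all }l,\qquad \xi_s\le r_s\le\zeta_s\ \text{ for all }s,\tag{2}$$
where $0<\xi_s<\zeta_s$.

Every list of sets $\mathcal I_l$ occurs in such a network. Give each set its own unidirectional link, called a *shared link*. Let flow $s$ visit its shared links in a fixed order, joined by private connections of capacity greater than $\zeta_s$. We therefore describe a network by its shared links alone.

For even $\alpha\ge\ell$, the matrix inequalities at level $\alpha$ of [3, Proposition 1] describe the moments of a random variable $Y$ with $|Y|\le\sqrt{\beta_s}$; see [3, Appendix A]. Hence level $\alpha$ is problem (2) with $U_s$ replaced by
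$$U_s^{[\alpha]}(r)=\max\left\{\mathbb E\,p_s(Y):\ |Y|\le\sqrt{\beta_s},\ \ \mathbb E\,Y^j\le r^{j/\ell}\text{ for }1\le j\le\alpha\right\}.\tag{3}$$
We call an instance *consistent* if, for every $s$,
$$\zeta_s^{1/\ell}\le\sqrt{\beta_s},\qquad p_s(y)\le U_s(r)\ \text{ whenever }r\in[\xi_s,\zeta_s]\text{ and }|y|\le r^{1/\ell}.\tag{4}$$
Some such condition is needed for convergence. For example, if $\ell=2$ and $p(y)=(y-1)^2$, then $Y=-\sqrt r$ is admissible at every level and earns $(\sqrt r+1)^2$. Our lower bound for the hierarchy uses consistent instances, so it does not rely on this defect.

## 4. MAIN RESULTS

This section states the construction and then its three consequences.

### 4.1. Embedding quartic forms in networks

A *type* is a pair $(U,a)$, where $a>0$ is rational, $U$ is smooth near $a$, and $U'(a)>0$.

**Definition 1.** A family of utilities is *rich* if its members provide finitely many types $(U_i,a_i)$ with the following properties.

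1. The numbers $U_i''(a_i)$ take both signs and are rational multiples of one real number.
2. The same is true of the numbers $U_i^{(4)}(a_i)$.
3. Some $U_i^{(6)}(a_i)$ is negative.

Section 5 verifies that the following families are rich.

- **(E1)** For any $\ell\ge2$, the two utilities $r^{1/\ell}$ and $r-\ell r^{1/\ell}+\ell-1$. For $\ell=2$ these are $\sqrt r$ and $(\sqrt r-1)^2$.
- **(E2)** Any single utility (1) with rational coefficients that, on $(0,\infty)$, is nondecreasing and neither convex nor concave.
- **(E3)** The single step-like utility of order 6 used in the simulations of [3].
- **(E4)** The single logistic utility $1/(1+e^{r_0-r})$, for any rational $r_0>0$.

**Proposition 1.** *Fix a rich family. There are constants $\kappa,c,C>0$ such that the following holds for every sufficiently small fixed rational $\delta_0>0$.*

*Given an integer quartic form $q$ of weight $W$, one can construct a network $N(q)$ in time polynomial in $W$. It has $O(W)$ sources, and each shared link carries at most three flows. Each source has one of the types $(U_s,a_s)$ of Definition 1 and the window $[a_s-\delta,a_s+\delta]$, where $\delta=\delta_0/W$.*

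*Put $F(\mathbf r)=\sum_s\big(U_s(r_s)-U_s(a_s)\big)$. There is a linear map $\Lambda$, with $\|\Lambda z\|\le C\|z\|$, such that:*

*(i) For every $z$, the vector $\mathbf a+\Lambda z$ saturates every shared link.*

*(ii) For $\|z\|\le2\delta$,*
$$\kappa q(z)-CW\|z\|^6\ \le\ F(\mathbf a+\Lambda z)\ \le\ \kappa q(z)-c\|z\|^6 .$$

*(iii) For every feasible $\mathbf r$ there is a $z$ with $\|z\|\le\max_s(r_s-a_s)^+$ and*
$$F(\mathbf r)\le F(\mathbf a+\Lambda z)-c\,\|\mathbf r-\mathbf a-\Lambda z\| .$$

*Proof.* See Appendix A. ∎

### 4.2. Complexity of exact traffic allocation

The *improvement problem* asks, for a network and a feasible rational allocation, whether some feasible allocation has strictly larger utility.

**Theorem 1.** *Fix a rich family. Consider instances of (2) with rational capacities and windows, utilities from this family, and at most three flows per link.*

*(a) The improvement problem is $\exists\mathbb R$-hard. This holds even if the given allocation is promised to be either the unique global maximum or not a local maximum. For (E1)–(E3) the problem is $\exists\mathbb R$-complete, and so is deciding whether the optimal value strictly exceeds a given rational number.*

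*(b) There are constants $\rho,h>0$ for which it is $\exists\mathbb R$-hard to distinguish these two cases: a designated source has rate $\rho+h$ in every optimal allocation, or it has rate $\rho$ in every optimal allocation. For $\sqrt r$ and $(\sqrt r-1)^2$, the two rates can be taken to be 9 and 4.*

*Proof.* See Appendix B. ∎

**Remark 1.** The threshold in $\ell$ is sharp, because order 1 gives a linear program. Unless $\mathrm{NP}=\exists\mathbb R$, suboptimality at order 2 has no polynomial-size certificates that can be checked in polynomial time. Appendix B also gives an unconditional statement: there are suboptimal allocations, on $O(k)$ sources, for which every better rational allocation needs $\Omega(2^k)$ bits.

### 4.3. The level required by the moment hierarchy

**Theorem 2.** *(a) For every $k\ge2$ there is a consistent instance of (2) with $\ell=4$, $O(k)$ sources and data of $O(\log k)$ bits each, such that:*

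- *source 1 has rate 16 in every optimal allocation;*
- *for every even $\alpha$ with $8\le\alpha\le2^{2^k}$, source 1 has rate below 10 in every solution of level $\alpha$, and that level overestimates the optimal value;*
- *all sufficiently high even levels have exactly the optimal value.*

*(b) Fix $\ell$. Consider a consistent instance of (2) with $n$ sources, in which all $p_{s,j},c_l,\xi_s,\zeta_s,\beta_s$ are rationals of at most $\tau$ bits. For every even $\alpha\ge2^{\tau2^{Cn}}$, every solution of level $\alpha$ is within distance $2^{-\tau}$ of an optimal allocation.*

*Proof.* See Appendix C. ∎

**Remark 2.** On a consistent instance the optimal *value* of level $\alpha$ converges at rate $O(1/\alpha)$, by (11) below. The doubly exponential level is what the *rates* require.

### 4.4. Semidefinite relaxations of arbitrary size

Fix a network with its capacities and windows, and fix $\ell$. A *semidefinite relaxation* consists of a set $\mathcal X=\{x:\mathcal A(x)\succeq0\}$ and affine functions $m_{s,j}(x)$, with $m_{s,0}=1$. Here $\mathcal A$ is an affine map into real symmetric matrices of any finite size. We require that every feasible $\mathbf r$ have a lift $x\in\mathcal X$ with $m_{s,j}(x)=r_s^{j/\ell}$ for all $s$ and all $j\le\ell$. The utilities enter only through the objective, and the value of the relaxation is
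$$\sup_{x\in\mathcal X}\ \sum_{s,j}p_{s,j}\,m_{s,j}(x).$$
The convex level of [3] has this form when $\zeta_s^{1/\ell}\le\sqrt{\beta_s}$, because its power constraints are semidefinite representable [17]. So does any strengthening by finitely many joint moments and valid matrix inequalities.

**Theorem 3.** *For every $\ell\ge2$ there is one network with the following property. For each of its semidefinite relaxations there are utilities of order $\ell$, increasing on their windows, for which the value of the relaxation strictly exceeds the optimal value of (2).*

*Proof.* See Appendix D. ∎

**Remark 3.** On the same network with the fixed utilities (E1), optimality has no sum-of-squares certificate of any degree in the variables $r_s^{1/\ell}$. This holds even when products of constraints are allowed; see the end of Appendix D.

## 5. NUMERICAL EXAMPLES

This section verifies (E1)–(E4) and displays the basic element of the construction. If $U$ has the form (1) with rational coefficients, then $U$ and all its derivatives are rational at $\ell$-th powers of positive rationals. We use such base points in (E1)–(E3), so only the signs need checking.

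**(E1)** Take $a=4^\ell$ for both utilities. Both first derivatives are positive there. The derivatives of orders 2, 4 and 6 are negative for the first utility and positive for the second.

**(E2)** For $j\ge2$, $U^{(j)}(r)\to0$ as $r\to\infty$. If $U^{(j+1)}$ did not change sign, then $U^{(j)}$ would be monotone with limit zero and would not change sign either. Since $U''$ takes both signs, so does every higher derivative. Moreover, $U'>0$ outside a finite set, and $\ell$-th powers of rationals are dense in $(0,\infty)$. An example of order 3 is $1+(r^{1/3}-1)^3$.

**(E3)** The utility is $U(r)=p(r^{1/6})$, where
$$p(y)=1.763y-20.718y^2+88.568y^3-169.102y^4+145.167y^5-44.677y^6 .$$
For small $r$ the first term dominates, so $U'>0$ and $U'',U^{(4)},U^{(6)}<0$. At $r=(4/5)^6$, direct evaluation gives
$$6rU'=1.445859072,\qquad 6^2r^2U''=7.1746368,\qquad 6^4r^4U^{(4)}=974.1979584 .$$
These two base points supply all the required signs.

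**(E4)** The derivatives of orders 2, 4 and 6 are nonzero analytic functions that are odd about $r_0$. The base points $r_0\pm t$ therefore work for a small rational $t>0$.

To see the basic element, let
$$\Psi(t)=\sqrt{16+t}+\sqrt{16-t}-8=-x^2-\tfrac5{16}x^4-\tfrac{21}{128}x^6+O(x^8),\qquad x=t/16 .$$
Two sources with utility $\sqrt r$ and rates $16\pm t$ gain $\Psi(t)$. Two such sources with utility $(\sqrt r-1)^2$ gain $-2\Psi(t)$. Every integer multiple of $\Psi$ is thus available. For $\sigma\in\{-1,0,1\}$,
$$(64+4\sigma)\Psi(t)-(20+\sigma)\Psi(2t)+\Psi(4t)=\tfrac{15}4\sigma x^4-\tfrac{21}{128}(2880-60\sigma)x^6+O(x^8).$$
The quadratic term cancels, the quartic term has the chosen sign, and the next term is always negative.

## 6. CONCLUSIONS AND DIRECTIONS FOR FUTURE RESEARCH

Square roots already make the improvement problem for NUM as hard as solving arbitrary polynomial systems over the reals. The same construction shows that the hierarchy of [3] can need doubly exponentially many moments to locate the optimum. It also rules out an exact, utility-independent semidefinite relaxation for general networks.

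Several questions remain. Theorem 1(a) concerns a strict threshold, and we have not classified the question whether the optimal value is *at least* a given rational number. Most of our sources have windows of width $O(1/n)$, and it would be useful to have examples with one common wide window. We also do not know whether Theorem 3 holds on trees or on a single link.

## APPENDIX A. PRELIMINARY RESULTS AND PROOF OF PROPOSITION 1

### A.1. Preliminary results

The first lemma is an elementary slack-variable argument, for which we claim no novelty.

**Lemma 1.** *(a) It is $\exists\mathbb R$-hard to decide whether an integer quartic form takes a positive value, even when its weight is polynomially bounded in the input length.*

*(b) For each $k\ge1$ there is an explicit quartic form $q_k$ of weight $O(k)$ that takes a positive value and satisfies $q_k(z)\le2\cdot2^{-2^k}\|z\|^4$ for all $z$.*

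*Proof.* Given quadratic forms $f_i(x)$, set
$$q(x,u,w)=w^4-\sum_i\big(f_i(x)-u_i^2-w^2\big)^2 .$$
Keeping one square and expanding it gives
$$q\le2w^2f_i(x)\quad\text{for every }i.\tag{5}$$
Thus $q>0$ implies that all $f_i(x)$ are positive. Conversely, if they are all positive, take $w^2=\min_if_i(x)$ and $u_i^2=f_i(x)-w^2$. Then $q=w^4>0$.

(a) Suppose a sign $\chi_{ijk}\in\{\pm1\}$ is given for every triple $i<j<k$. It is $\exists\mathbb R$-complete to decide whether there are points $P_i\in\mathbb R^2$ with $\chi_{ijk}\det(P_j-P_i,P_k-P_i)>0$ for all triples. This is the theorem of Mnëv and Shor on simple order types; see [18]. Apply the construction above to these quadratic forms, each of which has six terms with coefficients $\pm1$.

(b) Use the forms $x_0^2-4x_1^2$, $x_k^2$, and $x_i^2\pm x_0x_{i+1}$ for $1\le i<k$. All are positive when $x_0=1$, $x_1=1/3$ and $x_{i+1}=x_i^2/2$. Whenever all are positive, we have $|x_1/x_0|<1/2$ and $|x_{i+1}/x_0|<(x_i/x_0)^2$. Hence $x_k^2<2^{-2^k}x_0^2$, and (5) gives the bound. ∎

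**Lemma 2.** *Fix $d$. Consider maxima of integer polynomials over nonempty compact subsets of $\mathbb R^N$ defined by integer polynomial inequalities. Suppose all degrees are at most $d$ and all coefficients have at most $\tau$ bits. Then two distinct such maxima differ by at least $2^{-\tau2^{O(N)}}$.*

*Proof.* Apply quantifier elimination to the statement that some feasible point has objective value at least $t$. By [19, Theorem 14.16], with one quantifier block and one free variable, it is equivalent to a Boolean combination of sign conditions on integer polynomials in $t$. These have degree $2^{O(N)}$ and coefficients of $\tau2^{O(N)}$ bits. The truth value changes at the maximum, so the maximum is a root of one of the nonzero polynomials.

Distinct roots of a nonzero integer polynomial of degree $D$ with $B$-bit coefficients differ by at least $2^{-O(D(B+D))}$ [19, Chapter 10]. Apply this to the product of the polynomials for the two maxima. ∎

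For a type $(U_i,a_i)$, define
$$\Psi_i(t)=U_i(a_i+t)+U_i(a_i-t)-2U_i(a_i).$$

**Lemma 3.** *For a rich family there are $H\ge2$, $\kappa_0>0$ and integers $n^\sigma_{i,b}\ge2$, indexed by $\sigma\in\{-1,0,1\}$, the types $i$ and the scales $b\in\{1,2,4,\dots,2^H\}$, with the following property. For all sufficiently small $|t|$, the functions $\Phi_\sigma(t)=\sum_{i,b}n^\sigma_{i,b}\Psi_i(bt)$ satisfy*
$$\sigma\kappa_0t^4-Ct^6\le\Phi_\sigma(t)\le\sigma\kappa_0t^4-ct^6 .\tag{6}$$

*Proof.* Write $\Psi_i(t)=u_it^2+v_it^4+w_it^6+o(t^6)$. The three coefficients are $U_i''(a_i)$, $U_i^{(4)}(a_i)/12$ and $U_i^{(6)}(a_i)/360$. Let $K\subset\mathbb R^3$ be the convex cone generated by
$$g_{i,b}=(u_ib^2,\ v_ib^4,\ w_ib^6),\qquad b\in\{2^j:j\in\mathbb Z\}.$$
Suppose a linear functional $(\theta_1,\theta_2,\theta_3)$ is nonnegative on $K$. Divide its value at $g_{i,b}$ by $b^2$ and let $b\to0$. This gives $\theta_1u_i\ge0$ for all $i$, so $\theta_1=0$. Dividing by $b^4$ now gives $\theta_2=0$. Since some $w_i$ is negative, $\theta_3\le0$.

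By separation, the closure of $K$ contains the half-space $x_3\le0$. A convex set and its closure have the same interior, so $K$ contains the open half-space $x_3<0$.

Choose $v>0$ such that every $v_i/v$ is rational. The four points $(\pm1,\pm2v,-1)$ lie in the cone generated by those $g_{i,b}$ with $2^{-J}\le b\le2^J$, for some $J\ge1$. The three points $(0,\sigma v,-1)$ lie in the interior of this cone. Each is therefore a combination of all its generators with strictly positive coefficients, as one sees by first subtracting a small multiple of their sum.

The equations for the first two coordinates are rational after scaling, so their rational solutions are dense among their real solutions. We can thus make the coefficients rational while keeping them positive and keeping the third coordinate negative. Multiply all three combinations by a common integer so that all coefficients become integers that are at least 2. Finally, replace $t$ by $2^Jt$ and put $H=2J$. Taylor's theorem gives (6). ∎

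### A.2. Proof of Proposition 1

*Proof.* **1. Pairs.** Sources come in pairs $j^+,j^-$ of a common type $(U_j,a_j)$. They share a link of capacity $2a_j$. Write
$$r_{j^\pm}=a_j\pm t_j-d_j .$$
The link says exactly that $d_j\ge0$. We call $t_j$ the *value* of the pair.

Consider an equation $\sum_{j\in E}\epsilon_jt_j=0$ among two or three distinct pairs, with signs $\epsilon_j=\pm1$. We represent it by two links of capacity $\sum_{j\in E}a_j$. One carries the flows $j^{\epsilon_j}$ and the other carries the flows $j^{-\epsilon_j}$. Together they say exactly that
$$\Big|\sum_{j\in E}\epsilon_jt_j\Big|\le\sum_{j\in E}d_j .\tag{7}$$

**2. Blocks.** A *block of sign $\sigma$* has $n^\sigma_{i,b}$ pairs of each type $i$ and scale $b$. One pair of scale 1 is its *port*. Every other pair of scale 1 is equated to the port. Every pair of scale $2b$ is equated to the sum of two distinct pairs of scale $b$. If all $d_j$ vanish and the port has value $t$, the block gains $\Phi_\sigma(t)$.

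**3. Assembly.** We use the polarization identity
$$192\,x_1x_2x_3x_4=\sum_{\epsilon_2,\epsilon_3,\epsilon_4=\pm1}\epsilon_2\epsilon_3\epsilon_4\,(x_1+\epsilon_2x_2+\epsilon_3x_3+\epsilon_4x_4)^4 ,$$
which also holds with repeated variables. It expresses $192q$ as a sum of at most $8W$ terms $\sigma L(z)^4$, where $\sigma=\pm1$ and $L=z_{i_1}\pm z_{i_2}\pm z_{i_3}\pm z_{i_4}$.

Create a block of sign 0 for each variable $z_i$. For each term, create three blocks representing the partial sums of $L$ with two, three and four summands. The first two have sign 0 and the last has sign $\sigma$. Equate each new port to the appropriate sum or difference of two distinct scale-1 pairs in earlier blocks. This is possible even when these blocks coincide, since $n^\sigma_{i,1}\ge2$.

There are $O(W)$ pairs. Apart from the ports of the variable blocks, each pair is defined by one equation from at most two earlier pairs. The depth of these definitions is bounded by a constant.

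Giving the variable ports the values $z$ therefore determines values $\lambda_j(z)$ for all pairs. These are linear in $z$ and satisfy $|\lambda_j(z)|\le C\|z\|$. Define $(\Lambda z)_{j^\pm}=\pm\lambda_j(z)$. Then (i) holds.

Summing (6) over the blocks proves (ii), with $\kappa=192\kappa_0$ and $\delta_0$ small. The variable blocks alone supply the term $-c\|z\|^6$.

**4. Unsaturated links.** Let $\mathbf r$ be feasible and put $D=\sum_jd_j$. If $j$ is the port of variable $i$, let $z_i$ be the point of $[t_j-d_j,t_j+d_j]$ nearest to zero. The endpoints of this interval are $r_{j^+}-a_j$ and $-(r_{j^-}-a_j)$. Hence
$$\|z\|\le\max_s(r_s-a_s)^+\le\delta .$$
By (7) and induction over the bounded depth, $|t_j-\lambda_j(z)|\le CD$ for all $j$. In particular,
$$\|\mathbf r-\mathbf a-\Lambda z\|\le CD .\tag{8}$$

Near the base points we have $U_j'\ge c_0$ for a constant $c_0>0$, and $|\Psi_j'(t)|\le C|t|$. Also $|t_j|$ and $|\lambda_j(z)|$ are at most $C\delta$. The gain of pair $j$ is therefore at most
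$$\Psi_j(t_j)-2c_0d_j\le\Psi_j(\lambda_j(z))+C\delta D-2c_0d_j .$$
Summing over the $O(W)$ pairs gives
$$F(\mathbf r)\le F(\mathbf a+\Lambda z)+(C\delta_0-2c_0)D .$$
Choose $\delta_0\le c_0/C$ and use (8) to obtain (iii). ∎

## APPENDIX B. PROOF OF THEOREM 1

Let $\Gamma(q)\ge0$ be the maximum of $F$ over the feasible set of $N(q)$. We record two consequences of Proposition 1.

First, $q(z)\le W\|z\|^4$. So every feasible $\mathbf r$ with $r_s-a_s\le e$ for all $s$, where $e\ge0$, satisfies
$$F(\mathbf r)\le\kappa W\delta^3e\le\eta e,\qquad\eta=\kappa\delta_0^3 .\tag{9}$$
The constant $\eta$ can be made as small as we wish.

Second, for small $\delta_0$, Lemma 1(b) gives
$$0<\Gamma(q_k)\le2^{-2^k}.\tag{10}$$

*Proof of (a).* Take $q$ from Lemma 1(a), and consider $N(q)$ with the allocation $\mathbf a$.

If $q(z)>0$ for some $z$, then $\mathbf a+t\Lambda z$ is feasible and has positive gain for all small $t>0$, by (i) and (ii). So $\mathbf a$ is not a local maximum.

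If $q\le0$ everywhere, then (ii) and (iii) give
$$F(\mathbf r)\le-c\|z\|^6-c\|\mathbf r-\mathbf a-\Lambda z\| .$$
The right side is negative unless $\mathbf r=\mathbf a$. So $\mathbf a$ is the unique global maximum.

For (E1)–(E3), the utility of $\mathbf a$ is rational and serves as the threshold. Both problems belong to $\exists\mathbb R$: introduce a variable $y\ge0$ with $y^\ell=r$ for every given or unknown rate $r$. This membership argument also applies to the multipath model of [3]. ∎

*Proof of (b).* Again take $q$ from Lemma 1(a). If $q$ takes a positive value, its maximum $\gamma$ on the unit cube is at least $2^{-2^{O(W)}}$, by Lemma 2. Scaling a maximizer by $t\le\delta/C$ and using (ii) gives
$$\Gamma(q)\ge t^4(\kappa\gamma-CWt^2).$$
Taking $t=2^{-2^{C'W}}$ for a large constant $C'$ shows that $\Gamma(q)\ge2^{-2^{O(W)}}$.

Let $k$ be a sufficiently large constant multiple of $W$. Put $N_1=N(q)$ and $N_2=N(q_k)$, with maximal gains $\Gamma_1$ and $\Gamma_2$. By (10), $\Gamma_1>\Gamma_2$ if $q$ takes a positive value, and $\Gamma_1=0<\Gamma_2$ otherwise.

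We now add a switch that makes the optimum choose between the two networks. Choose a utility $U$ in the family and a rational interval $[\rho,\rho+h]$ on which $U'>0$ and $U''\ge\omega>0$. For $(\sqrt r-1)^2$ the interval $[4,9]$ works. Fix $\delta_0\le h$ so small that $\eta<\omega h/4$.

Add sources 1 and 2 with this utility and this window, and write their rates as $\rho+h-e_1$ and $\rho+h-e_2$. They share a link of capacity $2\rho+h$, which says that $e_1+e_2\ge h$. Source $i$ also shares a link of capacity $a_s+\rho+h$ with each source $s$ of $N_i$, which says that $r_s-a_s\le e_i$.

Define
$$g(x)=U(\rho)+U(\rho+h)-U(\rho+x)-U(\rho+h-x).$$
It vanishes at $0$ and $h$, and $g''\le-2\omega$. Thus $g(x)\ge\omega x(h-x)$.

Suppose $e_1\le e_2$, and put $x=\min\{e_1,h/2\}$. Then $e_1\ge x$ and $e_2\ge h-x$. Relative to $U(\rho)+U(\rho+h)$, the two new sources therefore lose at least $g(x)\ge\omega he_1/4$. By (9), the total gain is at most
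$$\Gamma_2-(\omega h/4-\eta)e_1 .$$
The gain $\Gamma_2$ is attained with $e_1=0$ and $e_2=h$. The symmetric statements hold when $e_2\le e_1$.

Consequently, every optimum has $e_2=0$ if $\Gamma_1>\Gamma_2$, and every optimum has $e_2=h$ if $\Gamma_1<\Gamma_2$. Source 2 is the designated source. ∎

To prove the last claim of Remark 1, consider $N(q_k)$, where $\mathbf a$ is suboptimal by (10). If $F(\mathbf r)>0$, then (ii), (iii) and Lemma 1(b) give
$$c\|z\|^6+c\|\mathbf r-\mathbf a-\Lambda z\|<2\kappa\,2^{-2^k}\|z\|^4 .$$
Hence $0<\|\mathbf r-\mathbf a\|\le C2^{-2^{k-1}}$. The entries of $\mathbf a$ come from a fixed finite set of rationals. So a rational $\mathbf r$ has an entry whose denominator has $\Omega(2^k)$ bits.

## APPENDIX C. PROOF OF THEOREM 2

We first bound the error of (3) on a consistent instance. Let $r\in[\xi_s,\zeta_s]$ and $y_0=r^{1/\ell}$. Let $M_s$ be a Lipschitz constant of $p_s$ on $[-\sqrt{\beta_s},\sqrt{\beta_s}]$. By (4), every admissible $Y$ satisfies
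$$p_s(Y)\le U_s(r)+M_s(|Y|-y_0)^+ .$$
Since $\alpha$ is even, Markov's inequality gives
$$\mathbb E(|Y|-y_0)^+\le\int_{y_0}^\infty(y_0/t)^\alpha\,dt=\frac{y_0}{\alpha-1}.$$
The constant $Y=y_0$ is admissible, so
$$0\le U_s^{[\alpha]}(r)-U_s(r)\le\frac{M_s\sqrt{\beta_s}}{\alpha-1}.\tag{11}$$

*Proof of (a).* **1. The instance.** Let $V(r)=(\sqrt r-1)^2$. Build $N(q_k)$ from $\sqrt r$ and $V$, with all base rates 16, $\delta_0\le1$ and $\eta\le1/24$. Write $\Gamma=\Gamma(q_k)$.

Add source 1 with utility $V$ and source 2 with utility $2r/3$, both with window $[4,16]$. They share a link of capacity 20. Source 2 also shares a link of capacity 32 with each source of $N(q_k)$.

Take $\ell=4$ and all $\beta_s=17$. The polynomials in (1) are $y^2$, $(y^2-1)^2$ and $2y^4/3$. All rates lie in $[4,17]$ and $V(0)=V(4)=1$, so (4) holds.

**2. The true optimum.** Write $r_2=16-e$, with $0\le e\le12$. The new links say that $r_1\le4+e$, and that $r_s-16\le e$ in $N(q_k)$. Measure gains from the allocation $r_1=4$, $r_2=16$, $r_s=16$. Sources 1 and 2 together gain at most
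$$S(e)=V(4+e)-1-\tfrac23e=\tfrac13\big(\sqrt{4+e}-2\big)\big(\sqrt{4+e}-4\big)\le-\frac{e(12-e)}{144}.$$
For $e\le6$, the total gain is at most $-e/24+\eta e\le0$, by (9). For $e\ge6$, it is at most $S(e)+\Gamma$. The maximum is therefore $\Gamma>0$, and it is attained only with $e=12$ and $r_1=16$.

**3. The relaxed utilities.** Let $\alpha\ge8$ be even. The constraints with $j=2$ and $j=4$ show that (3) leaves $\sqrt r$ and $2r/3$ unchanged. We claim that
$$V^{[\alpha]}(r)=V(r)\ \text{ for }9\le r\le17,\qquad V^{[\alpha]}(4)\ge1+2/\alpha .\tag{12}$$

For the first claim put $x=\sqrt r\ge3$ and $u=Y^2/x\ge0$. The constraint with $j=8$ says that $\mathbb Eu^4\le1$. Take expectations in
$$(x-1)^2+\frac{x(x-1)}2(u^4-1)-(xu-1)^2=\frac x2(u-1)^2\big[(x-1)(u^2+2u)+x-3\big]\ge0 .$$
This gives $\mathbb E(Y^2-1)^2\le V(r)$.

For the second claim, let $Y$ equal $0$ or $\sqrt2\cdot2^{1/\alpha}$, each with probability $1/2$. Then $\mathbb EY^j\le4^{j/4}$ for $1\le j\le\alpha$. Since $V'\ge1/2$ on $[4,\infty)$,
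$$\mathbb E(Y^2-1)^2=\tfrac12+\tfrac12V(4\cdot2^{4/\alpha})\ge2^{4/\alpha}\ge1+2/\alpha .$$

**4. Solutions of level $\alpha$.** By (12), all utilities in $N(q_k)$ are unchanged on their windows. The function $V^{[\alpha]}$ is nondecreasing. Hence, for $e\ge6$, the relaxed gain is at most $S(e)+\Gamma\le\Gamma$.

At $e=0$ a relaxed gain of at least $2/\alpha$ is available. If $\alpha\le2^{2^k}$, this exceeds $\Gamma$, by (10). So level $\alpha$ overestimates the optimum, and each of its solutions has $e<6$ and $r_1<10$.

Finally, by (11) and Step 2, the relaxed gain for $e\le6$ is $O(1/\alpha)$. For large $\alpha$ this is below $\Gamma$, and the level has exactly the optimal value. ∎

*Proof of (b).* By (11), the true utility of a solution of level $\alpha$ is within $n2^{O(\tau)}/\alpha$ of the optimal value.

Cover the feasible set by the closed cubes of the grid $2^{-\tau}\mathbb Z^n$. In the variables $y_s=r_s^{1/\ell}$, maximizing the utility over the feasible part of a cube is a polynomial problem in $n$ variables. After clearing denominators, it has degree at most $\ell$ and coefficients of $O(n\tau)$ bits. The same holds for the whole feasible set.

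By Lemma 2, a cube that contains no optimal allocation loses at least $2^{-\tau2^{O(n)}}$ in utility at every feasible point. For $\alpha\ge2^{\tau2^{Cn}}$, a solution of level $\alpha$ cannot lie in such a cube. It therefore shares a cube with an optimal allocation. ∎

## APPENDIX D. PROOF OF THEOREM 3

The form
$$Q(z)=z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2+z_4^4-4z_1z_2z_3z_4$$
is nonnegative and is not a sum of squares of quadratic forms [20]. This gives the following obstruction.

> **(O)** No function of the form $\kappa Q(z)+o(\|z\|^4)$ is a finite sum of squares of $C^2$ functions near $0$.

Indeed, each of those functions would be $O(\|z\|^2)$, and the squares of their quadratic Taylor terms would sum to $\kappa Q$.

We use the network $N(-Q)$ built from (E1), with common base rate $a=4^\ell$. A lift of the feasible set may fail to be smooth at $\mathbf a$, so we first show that the obstruction can be moved.

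**Lemma 4.** *For every $z^0$ sufficiently close to $0$ there are utilities of order $\ell$, increasing on their windows, for which $\mathbf a+\Lambda z^0$ is optimal and whose total utility $\tilde F$ satisfies*
$$\tilde F(\mathbf a+\Lambda z^0)-\tilde F(\mathbf a+\Lambda(z^0+z))=\kappa Q(z)+O(\|z\|^6).\tag{13}$$

*Proof.* We add small terms $\varepsilon_sr_s^{1/\ell}$ to the utilities. In this proof, $o(1)$ refers to the limit $z^0\to0$.

Consider a block of sign $\sigma$ whose port has value $L(z)$, and put $t_0=L(z^0)$. Select one pair at each of the scales 1, 2 and 4. When the port has value $t$, their six sources have rates $a+bt$ with $b\in\{\pm1,\pm2,\pm4\}$. Perturbing these sources changes $\Phi_\sigma$ to
$$\tilde\Phi(t)=\Phi_\sigma(t)+\sum_b\varepsilon_b(a+bt)^{1/\ell}.$$
Impose the six linear equations
$$\tilde\Phi^{(j)}(t_0)=\Phi_\sigma^{(j)}(0),\qquad j=1,\dots,6 .$$
At $t_0=0$ their matrix is $(b^j)$ up to nonzero row factors, so it is invertible. For small $t_0$ there is therefore a solution, and it satisfies $\varepsilon_b=o(1)$.

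The function $\tilde\Phi(t_0+t)-\tilde\Phi(t_0)-\Phi_\sigma(t)$ vanishes at $t=0$ together with its first six derivatives. Its seventh derivative is $o(1)$ uniformly on the relevant compact interval. Summing over the blocks gives, for $\|z\|\le2\delta$,
$$\big|\tilde F(\mathbf a+\Lambda(z^0+z))-\tilde F(\mathbf a+\Lambda z^0)-F(\mathbf a+\Lambda z)\big|\le o(1)\|z\|^7 .$$
Together with Proposition 1(ii), this proves (13). For small $z^0$ it also shows that
$$\tilde F(\mathbf a+\Lambda z')\le\tilde F(\mathbf a+\Lambda z^0)\qquad\text{whenever }\|z'\|\le\delta .$$

Now let $\mathbf r$ be feasible, and take $z'$ from Proposition 1(iii). The perturbation has Lipschitz constant $o(1)$, so the negative term in (iii) absorbs it. Thus $\tilde F(\mathbf r)\le\tilde F(\mathbf a+\Lambda z')$. Since $\mathbf a+\Lambda z^0$ is feasible for small $z^0$, it is optimal. The perturbed utilities still have positive derivatives on their windows. ∎

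*Proof of Theorem 3.* Consider any semidefinite relaxation. Restrict $x$ to the affine hull of $\mathcal X$. At a relative interior point of $\mathcal X$, the kernel of $\mathcal A$ is contained in the kernel of $\mathcal A(x)$ for every $x\in\mathcal X$. After removing this common kernel, we may assume that the matrix inequality is strictly feasible.

By semidefinite duality [17], every affine function that is nonnegative on $\mathcal X$ then has the form
$$\operatorname{tr}\big(Z\mathcal A(x)\big)+\theta,\qquad Z\succeq0,\quad\theta\ge0 .\tag{14}$$

We use two standard facts [21]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^2$ on a dense open subset.

For small $z$, select a lift $x(z)\in\mathcal X$ of $\mathbf a+\Lambda z$ semialgebraically. The map $B(z)=\mathcal A(x(z))^{1/2}$ is also semialgebraic. Choose a point $z^0$ near which $B$ is $C^2$, close enough to $0$ for Lemma 4 to apply.

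Suppose the relaxation is exact for the utilities of Lemma 4. The optimal value minus the objective is then an affine function that is nonnegative on $\mathcal X$. Apply (14) at $x(z^0+z)$. The left side of (13) equals
$$\theta+\sum_{i,j}\big(Z^{1/2}B(z^0+z)\big)_{ij}^2 .$$
This is a finite sum of squares of $C^2$ functions, contrary to (O). ∎

For Remark 3, take the unperturbed utilities. Suppose that $-F=\sum_J\Sigma_J\prod_{i\in J}g_i$. Here each $\Sigma_J$ is a sum of squares of polynomials in $y_s=r_s^{1/\ell}$, and the $g_i\ge0$ are the constraints of (2) together with $y_s\ge0$.

Substitute $\mathbf r=\mathbf a+\Lambda z$. The shared-link constraints vanish identically. The other constraints are positive near $z=0$ and so have smooth square roots. Hence $-F(\mathbf a+\Lambda z)=\kappa Q(z)+O(\|z\|^6)$ is a sum of squares of smooth functions, again contrary to (O).
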